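# On the Quadrature Error Allowed in the Numerical Solution of Fredholm Integral Equations of the First Kind

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the integrals in the method of regularization must be computed if its optimal pointwise error bound is to survive. Let there be $n$ data with root mean square error $\delta$, and let $\varepsilon\le1$ be the $L_2$ uncertainty that they leave in the solution. We form the Gram matrix from two sets of independent unbiased quadratures and leave it unsymmetric. For any kernel, a mean square quadrature error of order $n\delta^2/(1+\varepsilon\sqrt n)$ is then harmless, with high probability at each point. For Sobolev spaces on an interval and large $n$, no estimate tolerates a larger order, in the worst case over kernels. We deduce upper bounds on the number of kernel values needed. On an interval, and in stated ranges of the parameters, these are optimal up to logarithms among all adaptive randomized methods.

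## 1. Introduction

### 1.1 The Problem and Its History

Consider the equation

$$u(t)=(Kz)(t)=\int_S K(t,s)z(s)\,d\nu(s),\qquad t\in T,\tag{1.1}$$

where $z$ lies in a Hilbert space $\mathcal H$ with reproducing kernel $R$. Write $(Kz)(t)=\langle\eta_t,z\rangle$. Given data at $t_1,\dots,t_n$, the regularized solution is

$$z_\alpha=\sum_i c_i\eta_{t_i},\qquad(\Sigma+n\alpha I)c=(u(t_i))_{i\le n},\qquad\Sigma_{ij}=\langle\eta_{t_i},\eta_{t_j}\rangle.\tag{1.2}$$

Wahba [21] gave pointwise error bounds for such solutions. In Section 5 of that report she took up the difficulty that the $\eta_{t_i}$ must themselves be found by quadrature. Replacing the Gram matrix of the quadrature errors by a multiple of the identity, she arrived at the rule $n\alpha\approx\lambda$, where $\lambda$ is the mean square quadrature error.

Perturbation theory suggests a very different rule. It asks that the operator be approximated to within $\sqrt\alpha$, which in general means $\lambda\lesssim\alpha$. The two rules differ by a factor $n$. Our object is to find the true threshold.

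Deterministic discretization has been studied by Plato and Vainikko [14], and its cost in Galerkin coefficients by Pereverzev [13] and Solodkii [18]. Randomly perturbed operators are treated in [6], [9] and [19], mainly for errors in norm and under structural conditions on the operator. For equations of the second kind, the randomized cost was found by Heinrich and Mathé [8] and Heinrich [7].

Our remedy is to compute the two factors in $\Sigma_{ij}$ independently. Independent replicates are familiar from instrumental variables [2], and the benefit of leaving a noisy matrix unsymmetric is known for low rank eigenvalue problems [4]. The closest precedent for our threshold is the square root condition for many weak instruments [12], which concerns a fixed number of unknown coefficients. Here there are infinitely many unknowns, and the singular values may decay in any manner.

### 1.2 Aims of This Paper and Standing Assumptions

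Throughout, $\nu$ is a probability measure, $\mathcal H$ is real and separable, $K$ and $R$ are measurable, and $R(s,s)\le1$. Data are measured in $L_2(\mu)$, where $\mu$ is a finite measure on $T$. By "$n$ data points" we mean that $\mu$ gives mass $1/n$ to each of $t_1,\dots,t_n$. Regard $K$ as a map from $\mathcal H$ to $L_2(\mu)$, and put

$$B=I+\alpha^{-1}K^*K,\qquad\sigma(\ell)^2=\langle\ell,B^{-1}\ell\rangle,\qquad\sigma(s)=\sigma(R_s),$$

$$\varepsilon_K=\sup\{\|h\|_{L_2(\nu)}:\langle Bh,h\rangle\le1\},\qquad d_K=\operatorname{tr}(I-B^{-1}).\tag{1.3}$$

Thus $\sigma(s)$ is the largest value of $h(s)$ on the ellipsoid $\langle Bh,h\rangle\le1$. The number $\varepsilon_K\le1$ is the $L_2$ radius of that ellipsoid, and $d_K$ is the effective number of data.

Let $0<\delta\le1$ and $L=\log(e/\delta)$. Unless otherwise stated, $\alpha=\delta^2$. A pair $(z,u)$ is *admissible* if $\|z\|\le1$ and $\|Kz-u\|_{L_2(\mu)}\le\delta$. A method is *$\Gamma$-accurate* on a class of kernels if

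$$\Pr\{|\hat z(s)-z(s)|\le\Gamma\sigma(s)\}\ge3/4\tag{1.4}$$

for every kernel in the class, every admissible pair and every $s$. Here $\sigma$ is the bound belonging to the kernel at hand. The *cost* of a method is the maximal number of values of $K$ that it uses. Values of $u$, and computations with known functions, are free.

We prove the following for classes of kernels with $\varepsilon_K\le\varepsilon$. The lower bounds are for $\mathcal H=H^m[0,1]$ and large $n$ or $d$. They concern the worst kernel in the class.

**(A)** With $n$ data points and independent unbiased quadratures, a modification of (1.2) is 2-accurate provided

$$n\alpha\ \ge\ 400\,\lambda\,(1+\varepsilon\sqrt n).\tag{1.5}$$

For $Cn^{-m}\le\varepsilon\le1$, no estimate can improve (1.5) by more than a constant factor.

**(B)** If the $n$ rows $K(t_i,\cdot)$ lie in the unit ball of $C^r[0,1]$, the least cost is

$$n\left(\frac{\varepsilon}{\sqrt n\,\delta^2}\right)^{1/(2r+1)},$$

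up to a logarithm, for $n^{-1/2}\le\varepsilon\le1$ and $\delta\le n^{-m-r-2}$.

**(C)** If $u$ may be read anywhere, $|K|\le1$ and $d_K\le d$, then cost $CL^3(1+\varepsilon\sqrt d)\delta^{-2}$ suffices. This is optimal up to logarithms for $d^{-1/2}\le\varepsilon\le1$ and $d\le(\delta L)^{-2/(2m+1)}$. Over all kernels bounded by 1 on the unit square, the least cost is $\delta^{-2-1/(2m+1)}$, up to logarithms.

So Wahba's rule is of the right order, for the modified formula, when $\varepsilon\sqrt n$ is bounded. In every case (1.5) allows $\lambda$ to exceed the level set by perturbation theory by a factor of order at least $\sqrt n$.

Section 2 contains the lemmas on which the method rests, and Section 3 lists suitable quadrature formulae. Sections 4 and 5 prove the upper bounds, and Section 6 the lower bounds. The letters $c,C$ denote positive constants depending at most on the orders of smoothness and the dimension of $S$.

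### 1.3 A Preliminary Lemma

The following well known fact explains the benchmark (1.4); compare [11].

**Lemma 1.1.** *Let $z_\alpha$ minimize $\|z\|^2+\alpha^{-1}\|Kz-u\|^2$, and let $J^2$ be the minimum. Then, for every $z$,*

$$|z(s)-z_\alpha(s)|+J\sigma(s)\le\sqrt2\,\sigma(s)\big(\|z\|^2+\alpha^{-1}\|Kz-u\|^2\big)^{1/2}.\tag{1.6}$$

*Even with $K$ known, no estimate has error less than $\sigma(s)$ for all admissible pairs.*

*Proof.* The quantity in parentheses equals $J^2+\langle B(z-z_\alpha),z-z_\alpha\rangle$, so (1.6) follows from the Cauchy–Schwarz inequality. If $h$ attains $\sigma(s)$ on the ellipsoid, then $(h,0)$ and $(-h,0)$ are both admissible. ∎

## 2. Determinant Lemmas

Let $Z_1,Z_2$ be random $n\times q$ matrices whose $2n$ rows are independent, with mean zero and covariance at most $I$. Put

$$Z=\begin{pmatrix}0&-Z_1^{T}\\Z_2&0\end{pmatrix}.$$

We shall estimate a resolvent by estimating the numerator and denominator in Cramer's rule. The orthogonality of random minors is used for the spectral radius in [3], and the unbiasedness of random determinants is used in [5].

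**Lemma 2.1.** *For any real coefficients indexed by pairs of sets of equal size,*

$$E\Big(\sum_{|\mathcal I|=|\mathcal J|}c_{\mathcal I\mathcal J}\det Z_{\mathcal I\mathcal J}\Big)^2\le\sum|\mathcal I|!\;c_{\mathcal I\mathcal J}^2 .$$

*Proof.* A minor that does not vanish identically is, up to sign, a minor of $Z_1$ with row set $A_1$ times a minor of $Z_2$ with row set $A_2$. Terms with different pairs $(A_1,A_2)$ are orthogonal, because some row enters one of them linearly and is absent from the other.

The terms with a given pair add up to a multilinear form in $|A_1|+|A_2|$ independent rows. Its coefficient tensor has squared norm $|A_1|!\,|A_2|!\sum c_{\mathcal I\mathcal J}^2$, the sum being over these terms. This bounds its second moment, since the tensor product of the covariances is at most $I$. Finally, $|A_1|!\,|A_2|!\le|\mathcal I|!$. ∎

**Lemma 2.2.** *Let $M$ be a fixed square matrix of order $q+n$ with $h=\|M\|_{HS}^2<1$, and let $a,b$ be fixed vectors. Put*

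$$\Delta=\det(I+ZM),\qquad\Theta=a^T\operatorname{adj}(I+ZM)\,Zb .$$

*Then*

$$E(\Delta-1)^2\le\frac h{1-h},\qquad E\,\Theta^2\le\frac{|a|^2|b|^2}{(1-h)^2}.\tag{2.1}$$

*Proof.* By the Cauchy–Binet formula, $\Delta=\sum\det Z_{\mathcal I\mathcal J}\det M_{\mathcal J\mathcal I}$, with the empty sets contributing 1. The sum of the squared minors of $M$ of order $k$ is the $k$th elementary symmetric function of the eigenvalues of $M^TM$. It is therefore at most $h^k/k!$. Lemma 2.1 gives $E(\Delta-1)^2\le\sum_{k\ge1}h^k$.

Next, $\Theta$ is the derivative at $x=0$ of $\det(I+Z(M+xba^T))$. The derivatives of the minors of order $k$ of $M+xba^T$ form the matrix of the map

$$w\longmapsto b\wedge(\wedge^{k-1}M)\,\iota_aw$$

on the $k$th exterior power, where $\iota_a$ is contraction with $a$. The squared Hilbert–Schmidt norm of this map is at most $|a|^2|b|^2h^{k-1}/(k-1)!$. Lemma 2.1 gives $E\Theta^2\le|a|^2|b|^2\sum_{k\ge1}kh^{k-1}$. ∎

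## 3. Examples of Quadrature Formulae

A *quadrature of variance $\lambda$* for $\eta_t$ is a random element $\eta'\in\mathcal H$ such that

$$E\eta'=\eta_t,\qquad\operatorname{Var}\langle\eta',h\rangle\le\lambda\langle Qh,h\rangle\quad(h\in\mathcal H),\tag{3.1}$$

where $\langle Qh,h\rangle=\int h^2d\nu$. Since $\operatorname{tr}Q=\int R(s,s)\,d\nu\le1$, this implies $E\|\eta'-\eta_t\|^2\le\lambda$.

### 3.1 Bounded Kernels

Let $|K|\le1$, and draw $s_1,\dots,s_N$ independently from $\nu$. Then $\eta'=N^{-1}\sum_lK(t,s_l)R_{s_l}$ has variance $1/N$.

### 3.2 Differentiable Kernels

Let $\nu$ be Lebesgue measure on $[0,1]^p$, and let $\|K(t,\cdot)\|_{C^r}\le1$. Piecewise polynomial interpolation at $O(N)$ points approximates $K(t,\cdot)$ uniformly to within $CN^{-r/p}$. Integrate the interpolant exactly and apply the preceding rule to the remainder. This classical device, used also in [8], gives variance $CN^{-1-2r/p}$.

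### 3.3 Kernels Observed in White Noise

If $K(t,\cdot)$ is observed with Gaussian white noise of intensity $\lambda$ in $L_2(\nu)$, then (3.1) holds with equality.

## 4. The Main Theorem and the Choice of α

Let $\mu$ have masses $w_i>0$ at $t_1,\dots,t_n$, and let $\alpha>0$ be arbitrary. Let $\eta_i',\eta_i''$ be quadratures for $\eta_{t_i}$, all $2n$ of them independent. In place of (1.2) we take

$$\hat z=\sum_jc_j\eta_j',\qquad\sum_j\langle\eta_i'',\eta_j'\rangle c_j+\frac\alpha{w_i}c_i=u(t_i),\quad i=1,\dots,n.\tag{4.1}$$

Define $X:\mathcal H\to\mathbb R^n$ by $(Xh)_i=(w_i/\alpha)^{1/2}\langle\eta_{t_i},h\rangle$. Define $X_1$ and $X_2$ in the same way from the $\eta'_i$ and the $\eta''_i$. The computed error bound is

$$\hat\sigma(\ell)^2=\langle\ell,(I+X_1^*X_2)^{-1}\ell\rangle.$$

**Theorem 4.1.** *Suppose that $\eta_i'$ and $\eta_i''$ have variance $\tau\alpha/w_i$, and put $\theta=\tau(1+\varepsilon_K\sqrt n)$. Fix the data $u$, an element $\ell\in\mathcal H$, and $0<\rho\le1$. Each of the following holds, with (4.1) nonsingular, with probability at least $1-100\,\theta/\rho^2$:*

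(i) $\ |\langle\ell,\hat z-z_\alpha\rangle|\le\rho J\sigma(\ell)$;

(ii) $\ |\hat\sigma(\ell)^2-\sigma(\ell)^2|\le\rho\,\sigma(\ell)^2$.

*Proof.* We may assume $0<\theta\le1/8$. Suppose first that $\mathcal H=\mathbb R^q$. Put $y_i=(w_i/\alpha)^{1/2}u(t_i)$, $\tilde B=I+XX^*$ and $G=B^{-1}X^*$. Consider

$$\hat{\mathbf A}=\begin{pmatrix}I&-X_1^*\\X_2&I\end{pmatrix},\qquad\mathbf A=\begin{pmatrix}I&-X^*\\X&I\end{pmatrix},\qquad\mathbf A^{-1}=\begin{pmatrix}B^{-1}&G\\-G^*&\tilde B^{-1}\end{pmatrix}.$$

Both differences in the theorem have the form

$$\mathcal E=x^T(\hat{\mathbf A}^{-1}-\mathbf A^{-1})x',\qquad x=(\ell,0),$$

with $x'=(0,y)$ in (i) and $x'=x$ in (ii).

Let $F=(\tau Q)^{1/2}$. By (3.1), $X_j-X=Z_jF$, with $Z_1,Z_2$ as in Section 2. For any $\gamma>0$ we therefore have

$$\hat{\mathbf A}=\mathbf A+DZD,\qquad D=\operatorname{diag}(\gamma F,\gamma^{-1}I).$$

We choose $\gamma^4=n/\theta$, and apply Lemma 2.2 with

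$$M=D\mathbf A^{-1}D,\qquad a=D(\mathbf A^{-1})^Tx,\qquad b=D\mathbf A^{-1}x'.$$

Then $\Delta=\det(I+X_2X_1^*)/\det\tilde B$. When $\Delta\ne0$, the Woodbury identity gives $\mathcal E=-\Theta/\Delta$.

Write $\varepsilon=\varepsilon_K$. The operator $FB^{-1}F$ has norm $\tau\varepsilon^2$ and trace at most $\tau$. Also $GG^*\le B^{-1}\le I$ and $\tilde B^{-1}\le I$. Hence

$$\|M\|_{HS}^2\le\gamma^4\tau^2\varepsilon^2+2\tau+n\gamma^{-4}\le4\theta,\tag{4.2}$$

$$|a|^2\le(\gamma^2\tau\varepsilon^2+\gamma^{-2})\,\sigma(\ell)^2.$$

Put $J'=|\mathbf A^{-1}x'|$. Since $\mathbf A\mathbf A^T=\operatorname{diag}(B,\tilde B)$ and $J^2=y^T\tilde B^{-1}y$, we have $J'=J$ in (i) and $J'=\sigma(\ell)$ in (ii). Moreover $|b|^2\le(\gamma^2\tau+\gamma^{-2})J'^2$. Therefore

$$|a|^2|b|^2\le(\gamma^4\tau^2\varepsilon^2+\tau\varepsilon^2+\tau+\gamma^{-4})\,\sigma(\ell)^2J'^2\le4\theta\,\sigma(\ell)^2J'^2.$$

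Lemma 2.2 now gives

$$E(\Delta-1)^2\le8\theta,\qquad E\big[\Delta^2\mathcal E^2;\ \Delta\ne0\big]\le16\,\theta\,\sigma(\ell)^2J'^2.\tag{4.3}$$

For general $\mathcal H$, project the quadratures on increasing finite dimensional subspaces that contain $\ell$ and the $\eta_{t_i}$ and have dense union. This leaves $z_\alpha$, $J$ and $\sigma(\ell)$ unchanged, and does not increase $\varepsilon$ or $\operatorname{tr}Q$. All the inner products converge almost surely, so Fatou's lemma yields (4.3) again.

By Chebyshev's inequality, $\Delta\ge1/2$ and $|\Delta\mathcal E|\le\rho\,\sigma(\ell)J'/2$, except with probability at most $32\theta+64\theta/\rho^2$. ∎

**Corollary 4.2.** *With $n$ data points, $\varepsilon_K\le\varepsilon$ and quadratures of variance $\lambda$, the method (4.1) is 2-accurate whenever (1.5) holds. In particular, for rows in the unit ball of $C^r([0,1]^p)$, there is a 2-accurate method of cost at most*

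$$Cn+Cn\left(\frac{1+\varepsilon\sqrt n}{n\delta^2}\right)^{p/(p+2r)}.\tag{4.4}$$

*Proof.* Here $\tau=\lambda/(n\alpha)$, so $\theta\le1/400$. Take $\rho=1$ and $\ell=R_s$, and use (1.6). For (4.4), use the formula of Section 3.2. ∎

The method is linear in the data, and the same kernel values serve for every $s$.

The second quadrature cannot simply be replaced by the first. Let $\mathcal H$ consist of the constants, and take $K\equiv x\gg\delta$, $z=1$, $u=x$, and quadrature errors $\pm x$. Then $\sigma\le\delta/x$, and $\theta\to0$ as $n\to\infty$. But if $\eta_i''=\eta_i'$, the computed solution tends to $x^2/(2x^2+\delta^2)<1/2$.

## 5. The Selection of the Data Points

When data are plentiful, the number $n$ can be replaced by $d_K$. We use recursive sampling by leverage scores, as in [16]. The additional difficulty is that the scores must be found from quadratures too coarse to approximate the operator. Theorem 4.1(ii) makes this possible.

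We need the following consequence of the matrix Bernstein inequality with intrinsic dimension [20, Chapter 7]. It extends to $\mathcal H$ by projection. Let $Y_i$ be finitely many independent positive operators with $\|Y_i\|\le b$. If $\sum EY_i$ has norm at most 2 and trace at most $D$, where $D\ge1$, then

$$\Pr\Big\{\Big\|\sum(Y_i-EY_i)\Big\|>\tfrac14\Big\}\le CDe^{-c/b}.\tag{5.1}$$

**Theorem 5.1.** *Let $\mu$ be any probability measure, and let $d\ge1$. On the class of kernels with $|K|\le1$, $\varepsilon_K\le\varepsilon$ and $d_K\le d$, there is a 21-accurate method of cost at most*

$$CL^3(1+\varepsilon\sqrt d)\,\delta^{-2}.$$

*It reads $u$ at no more than $CLd$ points. The constants are absolute.*

*Proof.* Put $A=K^*K=\int\eta_t\otimes\eta_t\,d\mu$. Since $\|\eta_t\|\le1$, we may assume $d\le1/\alpha$. A *design* $\mathcal D$ is a finite list of points $t_i$ with weights $w_i$. Write $A_{\mathcal D}=\sum w_i\,\eta_{t_i}\otimes\eta_{t_i}$. Call the design *good at level $a$* if it has at most $n_*=CLd$ points and

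$$\tfrac12(A+a)\le A_{\mathcal D}+a\le2(A+a).$$

The empty design is good at every level $a\ge1$. We shall pass from level $2a$ to level $a$, and so reach level $\alpha$ in $O(L)$ steps.

*Quadratures.* Let a design be good at a level $a'\ge\alpha$. Its radius (1.3), with parameter $a'$, is at most $\varepsilon(2a'/\alpha)^{1/2}$. Apply Section 3.1 with $\lceil M_*w_i\rceil$ nodes in row $i$, where

$$M_*=C(1+\varepsilon\sqrt{n_*})/\alpha .$$

Theorem 4.1 then applies with $\tau=1/(a'M_*)$, and $\theta\le1/4000$ if $C$ is large.

*A test.* Suppose $\mathcal D$ is good at level $2a$, and put

$$\pi(t)=a\langle\eta_t,(A+a)^{-1}\eta_t\rangle,\qquad\sigma_{\mathcal D}(\ell)^2=2a\langle\ell,(A_{\mathcal D}+2a)^{-1}\ell\rangle.$$

Then $0\le\pi\le1$, $\int\pi\,d\mu\le ad$, and $\pi(t)/2\le\sigma_{\mathcal D}(\eta_t)^2\le4\pi(t)$. Also $\sigma_{\mathcal D}$ is a norm, bounded by that of $\mathcal H$.

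Given $t$ and an integer $l\ge0$, compute a fresh quadrature $\eta'$ for $\eta_t$ with $160\cdot2^l$ nodes. Answer "stop" if $\hat\sigma_{\mathcal D}(\eta')^2>2^{-l}$, and "continue" otherwise. By Chebyshev's inequality and Theorem 4.1(ii), with probability at least $0.8$ we have both

$$\|\eta'-\eta_t\|\le\tfrac14\,2^{-l/2},\qquad|\hat\sigma_{\mathcal D}(\eta')^2-\sigma_{\mathcal D}(\eta')^2|\le\tfrac12\sigma_{\mathcal D}(\eta')^2.$$

In that event the answer is "stop" if $\pi(t)\ge16\cdot2^{-l}$, and "continue" if $\pi(t)\le2^{-l}/100$.

A majority vote over $O(L)$ independent repetitions reduces the probability of violating these two implications to $e^{-C'L}$, for any prescribed $C'$. One supply of $O(L)$ independent pairs of quadratures for $\mathcal D$ serves all the tests at this level, since we use only a union bound over the tests.

*The new design.* Draw $q=\lceil CL/a\rceil$ candidates independently from $\mu$. Each starts at stage 0 with weight $1/q$. At stage $l$, apply the test.

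- On "stop", keep the candidate.
- On "continue", toss a fair coin. Either discard the candidate, or double its weight and advance it one stage.

A candidate that reaches stage $\lceil\log_2q\rceil$ is kept.

For the analysis, imagine all tests performed before any coin is tossed, and let $l_i$ be the stage at which candidate $i$ would be kept. It then survives with probability $2^{-l_i}$ and has weight $2^{l_i}/q$. Thus, whether or not the tests are correct,

$$E\sum w_if(t_i)=\int f\,d\mu\qquad(f\ge0).\tag{5.2}$$

If all tests are correct, then

$$\pi(t_i)/32\le2^{-l_i}\le100\,\pi(t_i)+1/q.\tag{5.3}$$

Multiply all operators on both sides by $(A+a)^{-1/2}$ and apply (5.1) twice. The first application is to the $q$ equally weighted candidates. The second is to the coin tosses, given the candidates and the tests. By (5.3), both applications have $b\le32/(aq)$ and $D\le1/\alpha$. They give the required inequalities for the new design.

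By (5.3) and two applications of the scalar Chernoff bound, the number of survivors is $O(qad)=O(Ld)$. With suitable constants, the probability of any failure at any level is below $0.01$.

*Cost.* We abandon the computation if a design has more than $n_*$ points. A candidate reaches stage $l$ with probability at most $2^{-l}$, and the test there uses $O(L2^l)$ new values. The candidates therefore cost $O(L^3/a)$ on average at level $a$, and $O(L^3/\alpha)$ in all.

By (5.2), the quadratures for the designs cost $O(L^2(n_*+M_*))$ on average. We also abandon the computation if its cost exceeds 100 times the sum of these bounds.

*Error.* Apply (4.1) to the final design. By (5.2), the weighted squared misfit of an admissible pair is at most $100\,\delta^2$ with probability $0.99$. The error bound of this design is at most $\sqrt2\,\sigma(s)$. Theorem 4.1(i) and (1.6) give

$$|\hat z(s)-z(s)|\le2\sqrt{101}\,\sigma(s)$$

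with total probability greater than $3/4$. ∎

## 6. Statistical Lower Bounds

In this section $S=[0,1]$ with Lebesgue measure, and $\mathcal H=H^m[0,1]$ for an integer $m\ge1$. The norm is scaled so that $R(s,s)\le1$. Fix $\Gamma\ge1$ and an integer $r\ge0$. The constants $n_0,c_0,C_0$ depend only on $m,r,\Gamma$.

**Theorem 6.1.** *Let there be $n\ge n_0$ data points, and let $C_0n^{-m}\le\varepsilon\le1$. Suppose each row is observed twice, in independent white noises of intensity*

$$\lambda\ge C_0\,n\delta^2/(1+\varepsilon\sqrt n).$$

*No estimate based on these observations and on $u$ is $\Gamma$-accurate for all kernels with square integrable rows and $\varepsilon_K\le\varepsilon$.*

**Theorem 6.2.** *Let there be $n\ge n_0$ data points, with $n^{-1/2}\le\varepsilon\le1$ and $\delta\le n^{-m-r-2}$. Consider the kernels with $\|K(t_i,\cdot)\|_{C^r}\le1$ and $\varepsilon_K\le\varepsilon$. Every $\Gamma$-accurate method on this class, adaptive or not, has cost at least*

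$$c_0\,n\left(\frac{\varepsilon}{\sqrt n\,\delta^2L}\right)^{1/(2r+1)}.$$

**Theorem 6.3.** *Let $\mu$ be Lebesgue measure on $[0,1]$. Let $d$ be an integer with $n_0\le d\le(\delta L)^{-2/(2m+1)}$, and let $d^{-1/2}\le\varepsilon\le1$. Every $\Gamma$-accurate method on the class of Theorem 5.1, adaptive or not, has cost at least $c_0\,\varepsilon\sqrt d\,\delta^{-2}L^{-2}$.*

All three proofs use one family of equations. In it, the sign of $z(3/4)$ is the sign of a correlation between two hidden vectors, as in the forrelation problem of [1].

### 6.1 A Family of Equations

Let $k=2\lfloor n/4\rfloor$. We use two blocks of $k$ rows and set the remaining rows equal to zero. A large constant $\Lambda$ will be fixed in terms of $m$ and $\Gamma$. Constants $c,C$ do not depend on $\Lambda$, while $C_\Lambda$ may.

*A matrix.* For an orthogonal matrix $O$ of order $k$, let $O_1$ consist of its first $k/2$ columns. Put $P=I-O_1O_1^T$ and $W=I-2P$. For large $k$ we can fix $O$ so that

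$$|O_{ij}|,\ |W_{ij}|\le C\sqrt{\frac{\log k}k},\qquad|Px|^2\le\tfrac34|x|^2\ \text{ whenever }\#\operatorname{supp}x\le c_1k,\tag{6.1}$$

where $c_1>0$ is absolute.

Indeed, under Haar measure on $SO(k)$, a 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-ckt^2}$ [10, Chapter 5]. The entries of $O$ and $W$, and $x^TWx$ for a unit vector $x$, have mean zero and bounded Lipschitz constants. This gives the first assertion. It also gives $|x^TWx|\le1/4$ on $\frac14$-nets of all coordinate spheres of dimension at most $c_1k$, since such nets need only $(9e/c_1)^{c_1k}$ points. Hence $|x^TWx|\le1/2$ on those spheres, which is the second assertion.

*Local averages.* Fix a probability density $\chi\in C_c^\infty(0,1)$. Divide $[0,1]$ into $k$ equal cells, and let $\Phi h\in\mathbb R^k$ list the averages of $h$ against $\chi$ rescaled to each cell. Put $\|h\|_*^2=\|h\|^2+k^{2m-1}|\Phi h|^2$. Then

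$$\|h\|_{L_2}\le Ck^{-m}\|h\|_*,\qquad\|h\|_\infty\le Ck^{1/2-m}\|h\|_*.\tag{6.2}$$

To see this, note that a polynomial of degree less than $m$ with $m$ vanishing averages has $m$ zeros, and so vanishes. By compactness and scaling, on any union $I$ of $m$ consecutive cells,

$$\sup_Ih^2\le Ck^{1-2m}\int_I(h^{(m)})^2+C\sum_{\text{cells in }I}(\Phi h)_j^2.$$

Both inequalities in (6.2) follow.

Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi\chi=0$ and $\int\psi^2=1$. Let $\psi_j(s)=\psi(ks-j)$ for $k/2\le j<k$, and let $\Psi h=(k\int\psi_jh)_j$. For a parameter $\gamma>0$ define

$$K_0h=\gamma k^{-1/2}\,(O\Phi h,\ O_1\Psi h)\in\mathbb R^k\times\mathbb R^k.$$

If $Py=0$, the function $\psi_y=\gamma^{-1}k^{1/2}\sum_j(O_1^Ty)_j\psi_j$ is supported in $[\frac12,1]$ and satisfies

$$K_0\psi_y=(0,y),\qquad\|\psi_y\|_*=\|\psi_y\|\le Ck^m|y|/\gamma.\tag{6.3}$$

*Two functions.* Let $I_0=[0,\frac18]$, $I_1=[\frac14,\frac38]$ and $s_0=\frac34$. Fix a smooth $z_0$ with $\|z_0\|\le\frac14$ that equals a constant $\kappa>0$ on $I_0$ and vanishes on $[\frac14,1]$.

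Let $b=c\varepsilon\le\varepsilon/4$. If $k$ is large and $\varepsilon\ge C_\Lambda k^{-m}$, then $b\ge\Lambda k^{-m}$, and there is a function $z_1$ with

$$z_1=0\text{ on }I_0,\quad z_1=b\text{ on }I_1,\quad z_1(s_0)=\Lambda k^{1/2-m},\quad\|z_1\|\le\tfrac14,\quad\|z_1\|_{L_2}\le2b.$$

One takes $b$ times a fixed cutoff around $I_1$, and adds a bump at $s_0$ of width $w=C_\Lambda/k$ and height $cw^{m-1/2}$.

Let $\beta(h)$ be $1/b$ times the average of $h$ against a fixed smooth density on $I_1$. Then $\beta(z_1)=1$ and $\beta(z_0)=\beta(\psi_y)=0$.

*The hidden part.* Let $g$ be standard normal in $\mathbb R^k$. Choose a sign, and put

$$a_0=\pm(\Lambda\delta/\kappa)\,Wg,\qquad a_1=(\Lambda\delta/b)\,g.\tag{6.4}$$

Divide each $I_j$ into $N$ equal cells, and let $\chi_{jl}$ be the probability density obtained by rescaling $\chi$ to the $l$th cell. Let $\xi=(\xi_{jil})$ be a centered Gaussian array, independent of $g$, with covariance at most $I$. For $\omega\ge0$ define

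$$(Dh)_i=\frac1N\sum_{j=0}^1\sum_{l=1}^Nx_{jil}\int\chi_{jl}h,\qquad x_{jil}=a_{ji}+\omega\xi_{jil},$$

$$Kh=K_0\big(h-\beta(h)z_1\big)+(0,Dh),\qquad u=K_0z_0.\tag{6.5}$$

The data $u$ and the first term of $K$ are nonrandom and do not depend on the sign. A value of the kernel reveals at most one variable $x_{jil}$. By (6.1) and the bound $\|z_1\|_{L_1}\le2b$, each row has $C^r$ norm at most

$$C\gamma k^r\sqrt{\log k}+CN^r\max|x_{jil}|.\tag{6.6}$$

Write $v=\omega^2/N$, and let $\bar\xi_j\in\mathbb R^k$ be the average of $\xi_{jil}$ over $l$.

**Lemma 6.4.** *Suppose that*

$$v\le k^{3/2}\delta^2,\qquad k^{m+1/2}(\Lambda\delta+\sqrt v)\le c\gamma,\tag{6.7}$$

*and that either $P\bar\xi_0=P\bar\xi_1=0$ or $v\le\delta^2/(4k)$. If first $\Lambda$ and then $k$ are taken large, the following holds with probability at least $0.95$. We have $\varepsilon_K\le\varepsilon$, and there is an admissible pair $(z,u)$ with $\pm z(s_0)>\Gamma\sigma(s_0)$.*

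*Proof.* Put $e_j=\omega\bar\xi_j$. With probability tending to one,

$$\tfrac12\sqrt k\le|Pg|\le|g|\le2\sqrt k,\qquad|e_j|\le2\sqrt{kv},\qquad|Pe_j|\le\delta.$$

Since $z_0$ and $z_1$ are constant on each $I_j$,

$$Dz_0\pm Dz_1=\pm2\Lambda\delta(I-P)g+\kappa e_0\pm be_1.$$

Let $y=(I-P)(Dz_0\pm Dz_1)$ and $z=z_0\pm z_1-\psi_y$. By (6.3) and (6.7), $\|\psi_y\|\le\frac12$, so $\|z\|\le1$. Also $Kz-u=(0,P(\kappa e_0\pm be_1))$, whose norm in $L_2(\mu)$ is at most $2\delta/\sqrt n$. Thus the pair is admissible, and (6.2) gives

$$\pm z(s_0)\ge(\Lambda-C)k^{1/2-m}.\tag{6.8}$$

Let $y_*=Pg/|Pg|$. We claim that, with probability tending to one,

$$|y_*^TDh|\le C\delta\sqrt k\,\|h\|_*\quad\text{for all }h.\tag{6.9}$$

The terms containing $a_0$ and $a_1$ contribute at most $C(\Lambda\delta\sqrt k/b)\|h\|_{L_2}$. This is of the required size, by (6.2) and $b\ge\Lambda k^{-m}$. The terms containing $\xi$ define a random functional. Given $g$, its norm dual to $\|\cdot\|_*$ has mean square at most

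$$(\omega/N)^2\cdot2N\cdot Ck^{1-2m}\le Cv/k=o(k\delta^2),$$

again by (6.2). This proves (6.9).

Now let $\langle Bh,h\rangle\le1$, and write $h=\beta z_1+h'$ with $\beta=\beta(h)$. The Euclidean norm of $Kh$ is at most $\delta\sqrt n$. The first block and (6.7) give $k^{m-1/2}|\Phi h'|\le1$. Hence $\|h'\|_*\le2+|\beta|$.

Take the inner product of the second block with $y_*$. Since $y_*^TO_1=0$, we obtain

$$|\beta|\big(\tfrac12\Lambda\delta\sqrt k-\delta\big)\le\delta\sqrt n+C\delta\sqrt k\,(2+|\beta|).$$

For large $\Lambda$ it follows that $|\beta|\le C/\Lambda\le1$. By (6.2),

$$\|h\|_{L_2}\le2b+Ck^{-m}\le\varepsilon,\qquad|h(s_0)|\le Ck^{1/2-m}.$$

Compare the last bound with (6.8). ∎

Fix such a $\Lambda$. A $\Gamma$-accurate method then finds the sign in (6.4) with probability above $0.7$. **In each theorem it therefore suffices to show that the two laws of the observations are within $0.2$ in total variation.** We may condition on the random choices of the method, and stop it when its allowed cost is reached.

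### 6.2 Proof of Theorem 6.1

Suppose that $a_0$ and $a_1$ are observed with independent normal errors of variance $v'$ in each coordinate. Apply the orthogonal matrix $W$ to the first observation. There result $k$ independent normal pairs, whose marginals do not depend on the sign and whose correlation is $\pm\varrho$, where

$$\varrho^2\le\frac{(\Lambda\delta/\kappa)^2}{v'}\,\min\Big\{1,\frac{(\Lambda\delta/b)^2}{v'}\Big\}.$$

The Kullback–Leibler divergence between the two laws is $2k\varrho^2/(1-\varrho^2)$. Use the first term of the minimum if $\varepsilon\sqrt n\le1$, and the second otherwise. Pinsker's inequality shows that the laws are within $0.2$ whenever

$$v'\ge v_*:=C_\Lambda\,n\delta^2/(1+\varepsilon\sqrt n).\tag{6.10}$$

Now take $N=1$ and $\omega=0$, with $\gamma$ large enough for (6.7). The projections of the observed rows on $\chi_{01}$ and $\chi_{11}$ are sufficient for $(a_0,a_1)$. They give the experiment just described, with $v'=c\lambda$. ∎

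### 6.3 Proof of Theorem 6.2

An adaptive method can learn some rows completely. We arrange the noise so that this does not help. Let $\zeta$ be a standard normal array, and put

$$\xi_{jil}=\zeta_{jil}-(P\bar\zeta_j)_i.$$

This is an orthogonal projection of $\zeta$, and $P\bar\xi_j=0$.

Take $\gamma=ck^{-r}/\sqrt{\log k}$ and $\omega=cN^{-r}/\sqrt L$. Let $N$ be the largest integer for which $v=\omega^2/N\ge8v_*$. Then $v\le Cv_*$, and, with constants depending on $\Lambda$,

$$N\asymp\left(\frac{\varepsilon}{\sqrt n\,\delta^2L}\right)^{1/(2r+1)}.$$

For large $n$, the hypothesis on $\delta$ gives $N\ge n$ and (6.7). Also $\log(kN)\le CL$ and $(\delta/\varepsilon)^2\le C\omega^2/N$. So $\max|x_{jil}|\le C\omega\sqrt L$ with probability at least $0.99$, and then the rows lie in the unit ball of $C^r$ by (6.6). The probability of finding the sign remains above $0.7$.

Suppose the method reads at most $c_1kN/2$ variables. Consider any set of variables of that size, and let $N_i$ of them lie in row $i$ over the interval $I_j$. The covariance of the corresponding $\xi_{jil}$ is $I$ minus a positive matrix of norm

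$$\|P\operatorname{diag}(N_i/N)P\|.$$

At most $c_1k$ rows have $N_i>N/2$. By (6.1), this norm is therefore at most $\frac12+\frac12\cdot\frac34=\frac78$. The arrays for $j=0$ and $j=1$ are independent. Hence the Fisher information $\mathcal F$ of the set, for the parameter $a=(a_0,a_1)$, satisfies

$$\mathcal F\le(8N/\omega^2)\,I\le v_*^{-1}I.$$

We now complete the information to $v_*^{-1}I$. The idea is akin to the adaptive composition of Gaussian mechanisms [17]. Relative to $a=0$, the likelihood ratio of the adaptively chosen observations has the form

$$\exp\big(a^TV_0-\tfrac12a^T\mathcal Fa\big),$$

where $\mathcal F$ belongs to the set actually read and $V_0$ is a statistic. Give the method the further observation $(v_*^{-1}I-\mathcal F)^{1/2}a$, with an independent standard normal error. The likelihood ratio becomes

$$\exp\big(a^TV-|a|^2/(2v_*)\big)$$

for a statistic $V$, which is therefore sufficient.

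This ratio has expectation 1 under $a=0$, for every $a$. Hence $V$ has law $N(0,v_*^{-1}I)$ when $a=0$, and $v_*V$ has law $N(a,v_*I)$ in general. The observations can thus be simulated from the experiment of Section 6.2 with $v'=v_*$, and the two laws are within $0.2$.

The cost must therefore exceed $c_1kN/2$. ∎

### 6.4 Proof of Theorem 6.3

Take $n=d$, and let the rows (6.5) occupy $n$ equal intervals of $T$. Then $d_K\le d$. Let $\xi$ be standard normal, and take

$$N=\lceil\delta^{-4}\rceil,\qquad\omega=c/\sqrt L,\qquad\gamma=c/\sqrt{\log k}.$$

Since $\delta d^{m+1/2}\le1/L$, the hypotheses of Lemma 6.4 hold for large $d$. With probability at least $0.99$ we have $\max|\xi_{jil}|\le C\sqrt L$ and $\max|a_{ji}|\le C_\Lambda\delta\sqrt{dL}=o(1)$. Then (6.6) gives $|K|\le1$.

We use Gaussian interpolation in the manner of [15] and [22]. Suppose the method reads at most $M$ variables, and let $f\in[0,1]$ be any function of its observations. Let $\mathcal G$ be the expectation of $f$ given $a$, regarded as a function of $a/\omega$. Let $V_{ji}$ be the sum of the $\xi_{jil}$ over the variables read in row $i$ and interval $I_j$. Differentiating the likelihood gives

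$$\partial_{0i}\partial_{1i'}\mathcal G=E_a[f\,V_{0i}V_{1i'}].$$

Under the two signs, the cross covariance of $a_0/\omega$ and $a_1/\omega$ is $\pm\vartheta W$, where $\vartheta\le C_\Lambda\delta^2L/\varepsilon$. The other covariances agree. Interpolate linearly between the two covariance matrices and integrate by parts. This gives

$$|E_+f-E_-f|\le2\vartheta\,\sup_aE_a|V_0^TWV_1|.\tag{6.11}$$

Fix $a$, and follow the sums as the variables are read. Each coordinate of $WV_j$ is a martingale with conditionally normal increments, of variance at most $C(\log k)/k$ by (6.1). At every step, therefore,

$$E_a\max_{j,i}(WV_j)_i^2\le CM(\log k)^2/k.$$

The quantity $V_0^TWV_1$ is also a martingale. Each of its increments is a fresh standard normal variable times one of these coordinates. Its second moment is thus at most $CM^2(\log k)^2/k$.

It follows that (6.11) is at most $C_\Lambda M\delta^2L^2/(\varepsilon\sqrt d)$. This is below $0.2$ unless $M$ is as large as asserted. ∎

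**Corollary 6.5.** *Let $\Gamma\ge21$, and let $\delta$ be small. For $\mathcal H=H^m[0,1]$, the least cost of a $\Gamma$-accurate method on all kernels with $|K|\le1$ on the unit square lies between*

$$c_0L^{-3}\,\delta^{-2-1/(2m+1)}\qquad\text{and}\qquad C_0L^3\,\delta^{-2-1/(2m+1)}.$$

*Proof.* Such a kernel has Hilbert–Schmidt norm at most 1 on $L_2$, and the embedding of $H^m$ in $L_2$ has singular values $O(j^{-m})$. The singular values of $K$ on $\mathcal H$ are therefore $O(j^{-m-1/2})$, so that $d_K\le C\delta^{-2/(2m+1)}$. Apply Theorem 5.1 with $\varepsilon=1$. For the lower bound, apply Theorem 6.3 with $\varepsilon=1$ and the largest allowed $d$. ∎
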